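# How Far Can an Audit See? The Exact Exponent for Forecasting Reward Hacking in Best-of-$N$ Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward models are audited on fixed pools of $P$ prompts with $K$ labeled responses each, and are then used for best-of-$N$ (BoN) selection at larger budgets. We determine how accurately such an audit predicts true reward at every $N>K$. The minimax error is $e^{-\mathcal E}$, up to a fixed power of $2+\mathcal E$, for an explicit exponent $\mathcal E(P,K,N)$. When $\log P\ll K$, this exponent is asymptotic to $\min\{1/2,K/N\}\log P$. An estimator that reads one label per prompt attains it. No method has a better exponent, even if it sees every score and label and all prompts share one calibration curve. The obstruction comes from quantum control. Two reward models built from Uhrig's pulse sequence give exactly the same joint law of ranked labels on a pool, although BoN accuracy rises to one under the first and falls to zero under the second. A spectral argument extends this identity to a sharp bound for larger pools. Under a mild growth condition, the same exponent governs detecting reward hacking and choosing a budget cap. Both are possible for $N\ll K\min\{K,\log P\}$. Both are impossible far beyond that scale, even for single-peaked calibration curves.

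## 1 Introduction

Best-of-$N$ selection draws $N$ responses and keeps the one that a reward model scores highest. Raising $N$ needs no retraining, so the deployed budget can keep growing after the reward model has been evaluated. The evaluation stays fixed. A task in the PPE benchmark (Frick et al., 2024), for example, is a table of about 500 prompts with 32 labeled responses each.

The mismatch matters because true reward can fall as $N$ grows (Gao et al., 2023). Gui et al. (2026) ask **whether** a reward model suffers such a fall and **where** it begins, and they answer by auditing a fixed pool. They also show that no finite pool excludes a later fall, and advise against extrapolating past the pool size. This leaves a basic question open: **for which budgets does a given pool settle whether and where, and how accurately?**

One number answers it. Let $J(t)=(1+t)\log(1+t)+(1-t)\log(1-t)$. Define the *effective pool size* $\kappa\in[0,K]$ and the exponent $\mathcal E$ by

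$$
KJ(\kappa/K)=\min\{\log P,\;K\log4\},\qquad
\mathcal E=\min\Big\{\tfrac12\log P,\;NJ(\kappa/N)\Big\}. \tag{1}
$$

We prove that the best worst-case error at budget $N$ is $e^{-\mathcal E}$, up to a power of $2+\mathcal E$. **An audit therefore reaches budgets of order $\kappa^2\asymp K\min\{K,\log P\}$.**

The main difficulty is the lower bound. A ranked pool has $2^K$ possible label patterns, and their frequencies contain much more than the $K$ values of the observed BoN curve. If all prompts share one calibration curve, these frequencies are nonlinear measurements of that curve. Mixing over prompts, the usual way to match moments, is then unavailable. We show that the extra measurements still cannot improve the exponent.

- We find the minimax error for all $(P,K,N)$ with $N>K$, up to a power of its own logarithm (Theorem 3.1).
- We construct two reward models with identical laws of ranked labels and opposite scaling, and bound how fast larger pools separate them (Theorem 3.3). This also gives the exact minimax error with unlimited prompts.
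- We show that detecting a fall and choosing a cap have the same exponent, and that single-peakedness does not extend the order of the horizon (Theorems 3.6 and 3.7).

## 2 Related Work

**Inference-time reward hacking.** Khalaf et al. (2025), Gui et al. (2026) and Misra et al. (2026) relate the shape of the BoN curve to true reward as a function of score quantile. Dorner et al. (2025) and Gui et al. (2026) show that small budgets do not determine large-budget behavior. We quantify what they do determine.

**Auditing scaling curves.** The closest work is Fitas (2026), who finds the exact ambiguity at budget $N$ when only the first $K$ BoN *means* are known, without noise. The quantity $B_{m,N}$, the two extremal curves and the interpolating polynomial used below appear there, and rest on classical $L^1$ approximation. Fitas notes that candidate ranks and labels can add information beyond those means. We show that in fixed pools they leave the worst case unchanged, and we solve the problem with finitely many prompts. Fitas (2026) and Sarkar and Baichoo (2026) also study audit costs when population percentiles or deep sampling are available.

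**Extrapolation from counts.** Polynomial extrapolation of counts goes back to Good and Toulmin (1956). Orlitsky et al. (2016) found its logarithmic horizon for unseen species, and Polyanskiy and Wu (2019) found the error exponent. The degree $\sqrt{K\log P}$ arises for binomial mixtures in Vinayak et al. (2019). For pass@$N$, Singh and Singh (2026) study identification, and arXiv:2612.08876 proves lower bounds of the form $c\exp(-CK\min\{K,\log P\}/N)$. Since pass@$N$ is a special case of BoN, the order of the barrier for unrestricted instances is already known. That barrier comes from variation between prompts: with a shared success rate, pass@$N$ has one parameter. Our lower bound holds with a shared curve and has the exact exponent.

**Borrowed tools.** The iterated-integral identity in Appendix A.1 is Yang and Liu's (2008) universality theorem for the sequence of Uhrig (2007). Lemma A.1 is the Bernstein–Durrmeyer spectrum (Derriennic, 1985). The reduction from scores to ranks follows Moran et al. (1985) and Gravin et al. (2023). We prove the forms we need. Rivkin et al. (2025) give a related lower bound for ordered subsamples of a string of probabilities.

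## 3 Problem Setup and the Audit Horizon

All proofs are in Appendix A.

### 3.1 Instances, audits, and risk

An *instance* is a distribution over prompts $x$, with a joint law for the score $S\in\mathbb R$ and true reward $R\in[0,1]$ of a response to each prompt. Responses are i.i.d. given $x$. We take the score CDF $F_x$ to be continuous, since ties can be broken by independent keys. Put $U=F_x(S)$, $Q_x(u)=\mathbb E[R\mid U=u,x]$ and $Q=\mathbb E_xQ_x$. The expected true reward of BoN is

$$
V_N=\int_0^1Q(u)\,Nu^{N-1}\,du. \tag{2}
$$

An *audit* draws $P$ independent prompts and $K$ responses to each. It reports all pairs $(S,R)$, grouped by prompt. Its minimax risk is

$$
\mathfrak R(P,K,N)=\inf_{\hat V}\ \sup_{\text{instances}}\ \mathbb E|\hat V-V_N|.
$$

A *shared-curve instance* has binary rewards and $Q_x=Q$ for every $x$. Its prompts may still have different score scales $F_x$. Write $\mathfrak R_{\rm sh}$ for the minimax risk over this smaller class.

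### 3.2 The effective pool size sets the error

**Theorem 3.1 (Audit law).** There is a universal constant $C$ such that, for all integers $P\ge1$ and $N>K\ge1$,

$$
(2+\mathcal E)^{-C}e^{-\mathcal E}\ \le\ \mathfrak R_{\rm sh}(P,K,N)\ \le\ \mathfrak R(P,K,N)\ \le\ (2+\mathcal E)^{C}e^{-\mathcal E}.
$$

Both risks are thus $e^{-(1+o(1))\mathcal E}$ whenever $\mathcal E\to\infty$, however the three parameters grow.

*Table 1: Regimes of Equation (1).*

| Prompts | Budget | $\kappa$ | $\mathcal E$ |
|---|---|---|---|
| $\log P=o(K)$ | $K<N\le2K$ | $\sim\sqrt{K\log P}$ | $\sim\frac12\log P$ |
| $\log P=o(K)$ | $N\ge2K$ | $\sim\sqrt{K\log P}$ | $\sim(K/N)\log P$ |
| $\log P=aK$, $a<\log4$ | $N\ge2K$ | $KJ^{-1}(a)$ | $NJ(\kappa/N)$ |
| $P\ge4^K$ | $N\ge2K$ | $K$ | $NJ(K/N)$ |

### 3.3 One label per prompt suffices

For $m\ge1$, let $u_j=\cos^2\frac{j\pi}{2(m+1)}$ for $1\le j\le m$. Let $p_{m,n}$ be the polynomial of degree less than $m$ that equals $nu^{n-1}$ at these points, and set $p_{0,n}=0$.

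Choose integers $0\le s<K$ and $0\le m\le K-s$. Put $k=K-s$ and $n=N-s$, and define weights $b(j)$ by

$$
p_{m,n}(u)=\sum_{j=0}^{k-1}b(j)\binom{k-1}{j}u^j(1-u)^{k-1-j}.
$$

For each prompt, take the best-scoring of the first $s+1$ responses. Let $R^*$ be its label, and let $X$ count how many of the other $k-1$ responses it outscores. The estimator is the average over prompts of

$$
Z=\frac12+\frac{N}{n(s+1)}\Big(R^*-\frac12\Big)\,b(X). \tag{3}
$$

**Proposition 3.2 (Attainment).** Let $L=2+NJ(\kappa/N)$, $s=\lfloor K/L\rfloor$ and $m=\lfloor\kappa(K-s)/K\rfloor$. On every instance, the estimator has root-mean-square error at most $(2+\mathcal E)^Ce^{-\mathcal E}$.

The preliminary selection concentrates the labels near the top of the ranking. This removes a factor of $K$ from the variance bound.

### 3.4 Two reward models that a pool cannot separate

Define

$$
f_m\big(\cos^2(\theta/2)\big)=\operatorname{sign}\sin\big((m+1)\theta\big),\qquad 0<\theta<\pi .
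$$

This function equals $1$ near $u=1$ and changes sign at each $u_j$. For $n\ge1$, put

$$
B_{m,n}=\int_0^1f_m(u)\,nu^{n-1}du=1+2\sum_{j=1}^m(-1)^ju_j^n,
\qquad
\gamma_n(l)=\prod_{i=1}^l\frac{n-i}{n+i}. \tag{4}
$$

**Theorem 3.3 (Twins).** Let $0<\eta\le1$ and $Q^\pm=(1\pm\eta f_m)/2$. Let $\mathsf P_k^\pm$ be the joint law of the $k$ binary labels of a pool, listed in score order.

(a) $\mathsf P_k^+=\mathsf P_k^-$ for every $k\le m$.

(b) $V_n^\pm=(1\pm\eta B_{m,n})/2$. Here $B_{m,n}$ is zero for $n\le m$ and then increases strictly to $1$.

(c) If $\eta\le1/2$, then for every $k\ge1$,

$$
\chi^2(\mathsf P_k^+\,\|\,\mathsf P_k^-)\le8k\eta^2e^{3\eta k}\,\gamma_k(m).
$$

Part (a) says more than that the BoN means agree. For $m\ge3$, the constant curve $1/2$ has the same first $m$ means as the twins. Yet pools of size three distinguish it from both, because under either twin the top two labels are positively correlated.

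Part (c) explains Equation (1). The twins remain hidden while $\gamma_K(m)$ is somewhat smaller than $1/P$, which happens for $m$ just above $\kappa$. Their gap at budget $N$ is then about $\eta\gamma_N(m)$.

**Lemma 3.4 (Scores add nothing to ranks).** Fix $P$, $K$, $\zeta>0$ and step functions $Q^\pm:[0,1]\to[0,1]$. There are shared-curve instances with these curves whose full audits have total variation distance at most $\zeta$ plus the distance between their arrays of ranked labels.

**Corollary 3.5 (Unlimited prompts).** For every $P$, $\mathfrak R_{\rm sh}\ge B_{K,N}/2$. Both $\mathfrak R_{\rm sh}$ and $\mathfrak R$ converge to $B_{K,N}/2$ as $P\to\infty$.

For example, unlimited pools of size 32 determine $V_{128}$ to within $0.001$. Their ranked labels cannot distinguish $V_{1024}\approx0.90$ from $V_{1024}\approx0.10$.

### 3.5 Whether and where have the same horizon

We measure *whether* by the drop $D_N=\max_{n\le N}V_n-V_N$. We measure *where* by the regret $\max_{n\le N}V_n-V_{\hat n}$ of a cap $\hat n\le N$ chosen from the audit.

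**Theorem 3.6 (Decisions).** Suppose that $N>K$, $\mathcal E\to\infty$ and $\log\log K=o(\log P)$. Over either class of instances, each of the following has minimax expectation $e^{-(1+o(1))\mathcal E}$:

1. the uniform error $\max_{n\le N}|\hat V_n-V_n|$;
2. the absolute error in estimating $D_N$;
3. the regret of a cap.

Put $H=K\min\{K,\log P\}$. Then $H/\log4\le\kappa^2\le H$, so for $N>K$ we have $\mathcal E\to\infty$ exactly when $N/H\to0$. Beyond this scale the audit can miss a complete collapse, even under the shape assumption behind the stopping rule of Gui et al. (2026).

**Theorem 3.7 (Single-peakedness does not help).** For each $\epsilon\in(0,1/4)$ there is $C_\epsilon$ with the following property. For all $P\ge2$ and $K\ge1$, there are two instances whose full audits are within $\epsilon$ in total variation, and such that for every $N\ge C_\epsilon H$:

- in the first, every $Q_x$ is nondecreasing and $V_N\ge1-\epsilon$;
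- in the second, $Q$ and every $Q_x$ are single-peaked, $V_1\ge1/2-\epsilon$, and $V_N\le\epsilon$.

### 3.6 Prescriptions

Report $\kappa$ together with the pool size. For $P=512$ and $K=32$ it is about 14, so the scale of the horizon is $\kappa^2\approx190$. To extrapolate, use (3). Its bias is at most $NB_{m,n}/(2n)$ and it averages bounded independent variables, so standard inequalities give a confidence interval.

To see further, deepen the pools. In the second row of Table 1, doubling $K$ is worth as much as squaring $P$. A guarantee for $N\gg H$ needs an additional assumption, such as a common score distribution across prompts.

## 4 Conclusion

A fixed-pool audit predicts BoN well past its pool size, with the error exponent in (1). Joint labels, raw scores and a shared calibration curve do not improve that exponent. The results are worst-case and assume independent responses. We have not optimized the power $C$, and the exact constant in the horizon at fixed accuracy and finite $P$ remains open.

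## A Proofs for Section 3

Appendices A.1–A.3 analyze the twins. Appendices A.4–A.6 prove the audit law, and A.7–A.8 treat decisions.

**Conventions.** The letters $c,C$ denote positive universal constants that may change from line to line. Write

$$
\ell=\log P,\qquad \mathcal J_n(x)=nJ(x/n),\qquad \mathcal F=\mathcal J_N(\kappa),\qquad L=2+\mathcal F .
$$

(C1) *The rate function.* From $J(t)=\sum_{j\ge1}t^{2j}/(j(2j-1))$ we get $t^2\le J(t)\le t^2\min\{1+t^2,\log4\}$ on $[0,1]$. The function $\mathcal J_n(x)$ is convex and increasing in $x$, and nonincreasing in $n$. Hence $\kappa^2/N\le\mathcal F\le\ell$ and $\mathcal E\le\mathcal F\le2\mathcal E$. Powers of $L$ and of $2+\mathcal E$ are therefore interchangeable.

(C2) *Products.* Since $\mathcal J_n'(x)=\log\frac{n+x}{n-x}$, comparison of sums with integrals gives

$$
e^{-\mathcal J_n(l+1)}\le\gamma_n(l)\le e^{-\mathcal J_n(l)}\le e^{-l^2/n}\qquad(0\le l<n).
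$$

Also $\gamma_n(l)=0$ for $l\ge n$. It is nonincreasing in $l$ and nondecreasing in $n$.

(C3) *Legendre polynomials.* The shifted Legendre polynomials $\varphi_l$, normalized by $\varphi_l(1)=1$, satisfy $|\varphi_l|\le1$ on $[0,1]$ and $\int_0^1\varphi_l^2=1/(2l+1)$. Rodrigues' formula gives $\int_0^1nu^{n-1}\varphi_l(u)\,du=\gamma_n(l)$.

(C4) *Testing.* Suppose that two instances have target values $\Delta$ apart and audits at total variation distance $\tau$. Then every estimator has expected error at least $\Delta(1-\tau)/2$ on one of them. If each of $P$ independent observations has $\chi^2$-divergence at most $1/(100P)$, their joint laws are at distance at most $\frac12\sqrt{e^{1/100}-1}<0.06$.

### A.1 Proof of Theorem 3.3(a) and (b)

**Step 1: Walsh coefficients.** Let $U_{[1]}>\dots>U_{[k]}$ be the quantiles of the pool, and code their labels as $Y_i\in\{\pm1\}$. For $A\subseteq[k]$,

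$$
\mathbb E^\pm\prod_{i\in A}Y_i=(\pm\eta)^{|A|}c_{k,A},\qquad c_{k,A}=\mathbb E\prod_{i\in A}f_m(U_{[i]}). \tag{5}
$$

These coefficients determine the law. It suffices to show that $c_{k,A}=0$ when $|A|$ is odd and $k\le m$.

**Step 2: iterated integrals.** Put $M=m+1$ and $\sigma(\theta)=\operatorname{sign}\sin M\theta$ on $\mathbb R$. This function is odd, and its Fourier frequencies lie in $M+2M\mathbb Z$. For a binary word $a=a_1\cdots a_k$ with $|a|$ ones, define $I_\emptyset=1$ and

$$
I_{a_1\cdots a_k}(\theta)=\int_0^\theta I_{a_1\cdots a_{k-1}}(t)\,\sigma(t)^{a_k}\sin t\,dt .
$$

If $a$ is the indicator of $A$, the substitution $u=\cos^2(\theta/2)$ gives $c_{k,A}=k!\,2^{-k}I_a(\pi)$.

We claim that for $k\le m$ the function $I_a$ is $2\pi$-periodic, has parity $(-1)^{|a|}$, and has frequencies in $|a|M+2M\mathbb Z+[-k,k]$. By induction, the integrand has frequencies in this set and has parity $(-1)^{|a|+1}$. There are two cases.

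- If $|a|$ is even, the integrand is odd. Its primitive is periodic and even. The only possible new frequency is $0$, which is allowed.
- If $|a|$ is odd, the integrand is even, and it has mean zero because $k<M$. Its primitive from $0$ is periodic and odd, so no new frequency appears.

This proves the claim. A continuous odd $2\pi$-periodic function vanishes at $\pi$, which proves (a).

**Step 3: monotonicity.** The formula for $V_n^\pm$ follows from (2). For $n\le m$ we have $B_{m,n}=c_{n,\{1\}}=0$. In particular, $f_m$ is orthogonal to all polynomials of degree less than $m$. By (4),

$$
B_{m,n+1}-B_{m,n}=2\sum_{j=1}^m(-1)^{j+1}(1-u_j)u_j^n .
$$

By Rolle's theorem, a nonzero sum of $m$ distinct real exponentials in $n$ has at most $m-1$ real zeros. This sum vanishes at $n=1,\dots,m-1$, so it has constant sign for $n\ge m$. The sign is positive because the term $j=1$ dominates for large $n$. Finally, (4) gives $B_{m,n}\to1$. $\square$

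### A.2 Larger pools: proof of Theorem 3.3(c)

**Lemma A.1.** Let $W$ be uniform on the simplex $\{w\in\mathbb R_+^{d+1}:\sum_jw_j=1\}$, and let $X\mid W\sim\mathrm{Multinomial}(r,W)$. Define $\mathsf Dg=\mathbb E\big[\mathbb E[g(W)\mid X]\mid W\big]$ on $L^2$. On the polynomials of degree $l$ that are orthogonal to all lower degrees, $\mathsf D$ acts as multiplication by

$$
\Lambda_l=\prod_{i=1}^l\frac{r+1-i}{r+d+i}.
$$

These numbers are nonnegative and nonincreasing in $l$.

*Proof.* The operator is self-adjoint, since $\langle g,\mathsf Dh\rangle=\mathbb E\big[\mathbb E[g\mid X]\,\mathbb E[h\mid X]\big]$. Given $X$, the vector $W$ is Dirichlet with parameters $X_j+1$. So for a monomial of degree $l$,

$$
\mathbb E[W^\alpha\mid X]=\frac{\prod_j(X_j+1)\cdots(X_j+\alpha_j)}{\prod_{i=1}^l(r+d+i)} .
$$

The multinomial factorial moments now give $\mathsf DW^\alpha=\Lambda_lW^\alpha+\text{terms of lower degree}$. If $g$ has degree $l$ and is orthogonal to lower degrees, then $\mathsf Dg-\Lambda_lg$ has lower degree. By self-adjointness it is also orthogonal to lower degrees, so it is zero. $\square$

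**Step 1: each Walsh level is a quadratic form.** By (a), assume $k\ge M=m+1$. Fix an odd $d\le m$. Let $W$ be the spacings of the first $d$ quantiles drawn, and let $X$ count the other $k-d$ quantiles in those $d+1$ intervals. Put $g(W)=\prod_{i\le d}f_m(U_i)$.

The vector $X$ encodes the set $A$ of ranks of the first $d$ draws. This set is uniform and independent of the order statistics. Therefore $\mathbb E[g\mid X]=c_{k,A}$, and Lemma A.1 applies with $r=k-d$:

$$
\sum_{|A|=d}c_{k,A}^2=\binom kd\langle g,\mathsf Dg\rangle .
$$

**Step 2: the exact identity removes the large eigenvalues.** The function $g$ does not depend on $k$. For a pool of size $m$, Appendix A.1 gives $\mathbb E[g\mid X]=0$. Thus $g$ is orthogonal to all monomials of degree $m-d$. On the simplex, these span all polynomials of degree at most $m-d$. Since $\|g\|_2=1$ and polynomials are dense,

$$
\sum_{|A|=d}c_{k,A}^2\le\binom kd\Lambda_{M-d}=\lambda\binom{k+M}d,
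\qquad \lambda=\frac{k!^2}{(k-M)!\,(k+M)!}. \tag{6}
$$

For $M\le d\le k$, the last bound in (6) holds simply because $|c_{k,A}|\le1$ and

$$
\binom kd\Big/\binom{k+M}d=\prod_{i=0}^{d-1}\frac{k-i}{k+M-i}\le\prod_{i=0}^{M-1}\frac{k-i}{k+M-i}=\lambda .
$$

**Step 3: summing the levels.** Every label pattern has probability at least $2^{-k}(1-\eta)^k$. Parseval's identity, (5) and (6) give

$$
\chi^2\le4(1-\eta)^{-k}\sum_{|A|\text{ odd}}\eta^{2|A|}c_{k,A}^2
\le4e^{2\eta k}\lambda\big((1+\eta^2)^{2k}-1\big).
$$

The last factor is at most $2k\eta^2e^{\eta k}$, and $\lambda=\frac k{k+M}\gamma_k(m)\le\gamma_k(m)$. $\square$

### A.3 Proof of Lemma 3.4

Put $\xi=\zeta/(4P)$ and fix a large integer $n$.

**Step 1: a random scale that hides location.** We claim that for some $T$ there is a random strictly increasing map $h:[n]\to[T]$ with

$$
\sum_{A\subseteq[n],\,|A|=K}\mathrm{TV}\big(\operatorname{law}h(A),\operatorname{law}h([K])\big)\le\xi .
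$$

By the minimax theorem, it suffices to show that for any functions $g_A:\binom{[T]}K\to[0,1]$, some $h$ satisfies $\sum_A\big(g_A(h(A))-g_A(h([K]))\big)\le\xi$.

Color each $K$-subset of $[T]$ by the values of all the $g_A$, rounded down to multiples of $\xi/\binom nK$. The number of colors does not depend on $T$. For large $T$, Ramsey's theorem gives an $n$-set whose $K$-subsets all have the same color. Its increasing enumeration is the required $h$.

**Step 2: the instances.** Let the prompt be $h$. Draw $U$ uniformly, draw $R\sim\mathrm{Bernoulli}(Q^\pm(U))$, and set

$$
S=h(\lfloor nU\rfloor+1)+nU-\lfloor nU\rfloor .
$$

The score is strictly increasing in $U$, so every prompt has curve $Q^\pm$.

Divide $[0,1]$ into $n$ equal cells. For large $n$, with probability at least $1-\xi$ the $K$ quantiles fall in distinct cells on which both curves are constant. Given such a set $A$ of cells, the ranked labels, the set $h(A)$ and the uniform fractional parts are independent. Replacing $h(A)$ by $h([K])$ changes the law by at most $\xi$.

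Each pool is therefore within $2\xi$ of one whose sorted scores are independent of the ranked labels and have the same law under both curves. The order of presentation is uniform and carries no information. Summing over $P$ pools and two instances costs $4P\xi=\zeta$. $\square$

### A.4 Two estimates

**Lemma A.2.** For $1\le m<n$, we have $\int_0^1|nu^{n-1}-p_{m,n}(u)|\,du=B_{m,n}$ and

$$
\gamma_n(m)\le B_{m,n}\le C(1+m/\sqrt n)\,\gamma_n(m).
$$

*Proof.* The interpolation error is $\prod_j(u-u_j)$ times a nonnegative divided difference, so it has the sign of $f_m$. Since $f_m$ is orthogonal to $p_{m,n}$, the integral equals $B_{m,n}$. Integrating the error against $\varphi_m$ gives the lower bound, by (C3).

For the upper bound, put $M=m+1$ and $\gamma=\gamma_n(m)$. We have $\cos^{2n}(\theta/2)=\sum_lq_le^{il\theta}$ with $q_l=4^{-n}\binom{2n}{n+l}$. Hence

$$
B_{m,n}=\sum_{j=0}^{2M-1}(-1)^j\cos^{2n}\frac{j\pi}{2M}=4M\sum_{r\ge1\text{ odd}}q_{rM}.
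$$

Here $q_0\le n^{-1/2}$ and $q_M/q_0=\frac n{n+M}\gamma$. Log-concavity of the binomial coefficients gives $q_{rM}\le q_0\gamma^r$. If $\gamma\le1/2$, then $B_{m,n}\le8M\gamma/\sqrt n$. Otherwise $B_{m,n}\le1\le2\gamma$. $\square$

**Lemma A.3.** Let $L\ge2$, $n\ge1$ and $0\le x\le y\le n$. If $x^2\le Ln$ and $y-x\le4(1+x/L)$, then $\mathcal J_n(y)\le\mathcal J_n(x)+C\log L$.

*Proof.* Note that $y\le4+3x$. If $y\le n/2$, then $\mathcal J_n'(y)\le3y/n$. The increment is then at most $12y/n+12xy/(nL)\le C$.

If $y>n/2$, then $n<8+6\sqrt{Ln}$, so $n\le CL$ and $y-x\le C$. By convexity, the increment over any interval of length at most one is at most $\mathcal J_n(n)-\mathcal J_n(n-1)\le1+\log(2n)\le C\log L$. $\square$

### A.5 Proofs of Proposition 3.2 and Corollary 3.5

**Step 1: bias.** The quantile of the labeled response has density $(s+1)u^s$. Given that it equals $u$, the count $X$ is $\mathrm{Bin}(k-1,u)$ and is independent of the label. Therefore

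$$
\mathbb EZ-V_N=\frac Nn\int_0^1\Big(Q(u)-\frac12\Big)u^s\big(p_{m,n}(u)-nu^{n-1}\big)\,du .
$$

For $m\ge1$, Lemma A.2 bounds the bias by $NB_{m,n}/(2n)$.

With $s=0$ and $m=K$, this bound is $B_{K,N}/2$, and the variance of the average tends to zero uniformly as $P\to\infty$. The twins with $m=K$ and $\eta=1$ give the matching lower bound, by Lemma 3.4 and (C4). This proves Corollary 3.5.

**Step 2: the chosen parameters.** Now take $s$ and $m$ as in Proposition 3.2. Then $N/n\le2$, $s+1\ge K/L$ and $m^2\le\kappa^2\le LN$.

Put $x=\max\{m-1,0\}$. Since $\kappa(1-1/L)<m+1$, we have $\kappa\le2x+4$, and so $\kappa-x\le2+\kappa/L\le4(1+x/L)$. Lemma A.3 and (C2) give

$$
\gamma_n(x)\le\gamma_N(x)\le L^Ce^{-\mathcal F}. \tag{7}
$$

If $m=0$, then (7) reads $1\le L^Ce^{-\mathcal F}$, and the proposition is trivial. Assume $m\ge1$. By Lemma A.2, the bias is at most

$$
B_{m,n}\le C\sqrt L\,\gamma_n(m)\le L^Ce^{-\mathcal F}. \tag{8}
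$$

Also $m/k\le\kappa/K$, so

$$
\gamma_k(m-1)\ge e^{-\mathcal J_k(m)}\ge e^{-\mathcal J_K(\kappa)}\ge1/P. \tag{9}
$$

**Step 3: variance.** Apply Lemma A.1 with $d=1$ and $r=k-1$, so that $U$ is uniform and $X'\mid U\sim\mathrm{Bin}(k-1,U)$. Its eigenfunctions are the $\varphi_l$, with eigenvalues $\gamma_k(l)$.

Write $p=p_{m,n}$, and let $h$ be the polynomial of degree less than $m$ with $\mathsf Dh=p$. Bernstein coefficients are unique, so $b(X')=\mathbb E[h(U)\mid X']$. It follows that

$$
\mathbb E\,b(X')^2=\langle h,\mathsf Dh\rangle=\sum_{l<m}\frac{(2l+1)\langle p,\varphi_l\rangle^2}{\gamma_k(l)} .
$$

By (C3), Lemma A.2 and (8), $|\langle p,\varphi_l\rangle|\le\gamma_n(l)+B_{m,n}\le C\sqrt L\,\gamma_n(l)$. The density $(s+1)u^s$ is at most $s+1$. Hence

$$
\operatorname{Var}Z\le\frac{\mathbb E\,b(X')^2}{s+1}\le\frac{CL^2}K\sum_{l<m}(2l+1)a_l,
\qquad a_l=\frac{\gamma_n(l)^2}{\gamma_k(l)} . \tag{10}
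$$

**Step 4: the sum is controlled by its endpoints.** We have $a_0=1$ and $\log(a_l/a_{l-1})=J'(l/k)-2J'(l/n)$. We claim that

$$
\sum_{l<m}(2l+1)a_l\le CKL\max\{1,a_{m-1}\}. \tag{11}
$$

Suppose first that $n\le4k$. The power series of $J'$ has nonnegative coefficients, so $t\mapsto\log J'(e^t)$ is convex. Thus $J'(l/k)/J'(l/n)$ is nondecreasing in $l$. The increments of $a_l$ can therefore change sign only from negative to positive, and $a_l\le\max\{1,a_{m-1}\}$. Since $\sum_{l<m}(2l+1)=m^2\le LN\le8KL$, the claim follows.

Suppose next that $n>4k$. Convexity gives $J'(l/n)\le J'(l/k)/4$, so $\log(a_l/a_{l-1})\ge J'(l/k)/2\ge l/k$. Hence $a_l-a_{l-1}\ge la_l/(2k)$, and $(2l+1)a_l\le6k(a_l-a_{l-1})$ for $l\ge1$. The sum is then at most $1+6ka_{m-1}$, which proves (11).

By (7) and (9), $a_{m-1}\le PL^Ce^{-2\mathcal F}$. So (10) and (11) give

$$
\frac{\operatorname{Var}Z}{P}\le L^C\max\{P^{-1},e^{-2\mathcal F}\}=L^Ce^{-2\mathcal E}.
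$$

Together with (8), this proves Proposition 3.2 and the upper bound in Theorem 3.1. $\square$

### A.6 Proof of the lower bound in Theorem 3.1

We construct two shared-curve instances whose audits are within $1/2$ in total variation, with

$$
V_n^\pm=\tfrac12\pm g_n,\qquad 0=g_1\le g_2\le\cdots,\qquad g_N\ge L^{-C}e^{-\mathcal E}. \tag{12}
$$

The lower bound then follows from (C4). By Lemma 3.4, it suffices to bring the arrays of ranked labels within $1/4$.

For $\delta\in(0,1]$, place the twins in the top band of width $\delta$:

$$
Q^\pm(u)=\frac12\pm\frac\eta2\,f_m\Big(\frac{u-1+\delta}\delta\Big)\quad(u>1-\delta),
\qquad Q^\pm(u)=\frac12\quad(u\le1-\delta).
$$

With $B_{m,0}=0$, we have $g_n=\frac\eta2\,\mathbb EB_{m,\mathrm{Bin}(n,\delta)}$. By Theorem 3.3(b), this is nondecreasing and $g_1=0$.

Reveal the number $k\sim\mathrm{Bin}(K,\delta)$ of responses in the band for each pool. This can only increase total variation. Given $k$, the top $k$ labels have law $\mathsf P_k^\pm$ and the others are independent fair coins.

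Since $e^{-\mathcal E}=\max\{P^{-1/2},e^{-\mathcal F}\}$, we may obtain the two terms from different pairs.

**Step 1: the term $P^{-1/2}$.** Take $m=1$, $\delta=1/K$ and $\eta=c/\sqrt P$. We have $\mathbb Ee^{tk}\le\exp(e^t-1)$. By Theorem 3.3(c), one pool has $\chi^2$-divergence at most $8\eta^2\,\mathbb E[ke^{3k/2}]\le C\eta^2$. This is at most $1/(100P)$ for small $c$.

Moreover $B_{1,2}=1/2$. Since $N\ge K+1$,

$$
\Pr\big(\mathrm{Bin}(N,1/K)\ge2\big)\ge1-2(1-1/K)^K\ge1-2/e .
$$

Thus $g_N\ge cP^{-1/2}$.

**Step 2: parameters for the term $e^{-\mathcal F}$.** Put

$$
\varepsilon=1/L,\qquad \Gamma=16L^2,\qquad k_0=\Gamma(1+\ell),\qquad \eta=\frac\varepsilon{100\,\Gamma}.
$$

For $k\le2k_0$, we have $8k\eta^2e^{3\eta k}\le8\eta e^{4\eta k}\le e^{\varepsilon\ell}/100$. So Theorem 3.3(c) gives

$$
k\le2k_0\ \text{ and }\ \gamma_k(m)\le e^{-(1+\varepsilon)\ell}
\quad\Longrightarrow\quad
\chi^2(\mathsf P_k^+\|\mathsf P_k^-)\le\frac1{100P}. \tag{13}
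$$

**Step 3: the case $K\le k_0$.** Take $\delta=1$ and $m=\min\{K,\lfloor(1+\varepsilon)\kappa\rfloor+1\}$. If $m=K$, the label laws are identical. Otherwise $(1+\varepsilon)\kappa<m<K$, so $\mathcal J_K(\kappa)=\ell$. Convexity gives $\mathcal J_K(m)\ge(1+\varepsilon)\ell$, and (13) applies by (C2).

In both cases $\kappa\le m+1\le\min\{N,\kappa+2+\kappa/L\}$. Lemmas A.2 and A.3 give

$$
g_N\ge\tfrac\eta2\gamma_N(m)\ge\tfrac\eta2e^{-\mathcal J_N(m+1)}\ge L^{-C}e^{-\mathcal F}.
$$

**Step 4: the case $K>k_0$.** Take $\delta=k_0/K$ and $m=\lfloor(1+\varepsilon)\sqrt{k_0\ell}\rfloor+1$. By Chernoff's bound, a pool has $k>(1+\varepsilon)k_0$ with probability at most $e^{-\varepsilon^2k_0/3}\le1/(100P)$. For $1\le k\le(1+\varepsilon)k_0$, we have $\gamma_k(m)\le e^{-m^2/k}\le e^{-(1+\varepsilon)\ell}$. Condition on all the counts and apply (13) and (C4). The total variation distance is at most $0.01+0.06$.

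It remains to bound the gap. Put $n_0=\lfloor N\delta\rfloor$ and $G=K\ell/N$. Since $\ell<K/\Gamma$, we have $\mathcal J_K(\kappa)=\ell$ and $\kappa^2/K^2\le1/\Gamma$. By (C1), $\ell\le(1+1/\Gamma)\kappa^2/K$, and hence

$$
G\le(1+1/\Gamma)\mathcal F\le\mathcal F+1\le L .
$$

Since $N\delta\ge\Gamma$,

$$
\frac{(m+1)^2}{n_0}\le\frac{\big((1+\varepsilon)\sqrt G+\varepsilon/2\big)^2}{1-1/\Gamma}\le\min\{\mathcal F+C,\;3L\}.
$$

Also $n_0\ge15L^2$, so $(m+1)^2/n_0^2\le1/(5L)$. In particular $m<n_0$, and (C1) gives $\mathcal J_{n_0}(m+1)\le\mathcal F+C$.

A binomial variable is at least the integer part of its mean with probability at least $1/2$. Therefore

$$
g_N\ge\tfrac\eta4B_{m,n_0}\ge\tfrac\eta4e^{-\mathcal J_{n_0}(m+1)}\ge L^{-C}e^{-\mathcal F}.
$$

This proves (12) and completes the proof of Theorem 3.1. $\square$

### A.7 Proof of Theorem 3.6

**Lower bounds.** The uniform error is bounded below by Theorem 3.1. The instances in (12) have $D_N^+=0$ and $D_N^-=g_N$, so (C4) bounds the error in the drop.

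A cap $\hat n$ has regret $g_N-g_{\hat n}$ on the first instance and $g_{\hat n}$ on the second. The audits are within $1/2$ in total variation, so the two expected regrets sum to at least $g_N/2$.

**Upper bounds.** Since $\mathcal E\to\infty$, we have $P\to\infty$ and eventually $N\le K^2$. Split the prompts into $r=\lceil8\log(NP)\rceil$ groups of size $P'=\lfloor P/r\rfloor$. The growth condition gives $\log P'=\vartheta\ell$ with $\vartheta\to1$.

Let $\kappa'$ and $\mathcal E'$ be the quantities in (1) for $(P',K,N)$. Convexity gives $\kappa'\ge\vartheta\kappa$. The function $J(t)/t^2$ extends to a positive continuous function on $[0,1]$, so $J(\vartheta t)/J(t)\to1$ uniformly. Hence $\mathcal E'\sim\mathcal E$.

Within each group, estimate $V_n$ by Proposition 3.2 if $K<n\le N$. For $n\le K$, average the label of the best of the first $n$ responses. The exponent is nonincreasing in the budget. So eventually all these estimates have root-mean-square error at most $\rho=(2+\mathcal E')^Ce^{-\mathcal E'}$.

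Let $\hat V_n$ be the median across groups, clipped to $[0,1]$. Each group errs by more than $2\rho$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-r/8}\le1/(NP)$.

With probability at least $1-1/P$, all $N$ errors are therefore at most $2\rho$. On this event the plug-in estimate of $D_N$ errs by at most $4\rho$, and a maximizer of $\hat V_n$ has regret at most $4\rho$. The remaining event contributes at most $1/P\le e^{-2\mathcal E}$. $\square$

### A.8 Proof of Theorem 3.7

**Step 1: prompt types.** Let $m=\min\{K,\lceil\log(P/\epsilon)\rceil\}$. Put $\delta=1$ if $m=K$, and $\delta=m/(e^2K)$ otherwise. In both cases $m^2/\delta\le e^2Km=O_\epsilon(H)$.

On a prompt of type $(t,v)\in[0,1]\times[-1,1]$, each response is *marked* with probability $\delta$, and each marked response is *flagged* with probability $t$. The score is the indicator of the flag plus an independent uniform variable on $[0,1]$. A flagged response is correct with probability $(1+v)/2$, and any other with probability $1/2$. The calibration curve is $\frac12+\frac v2\mathbf 1\{u>1-\delta t\}$.

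The probability that some pool has more than $m$ marks is zero if $m=K$. Otherwise it is at most $P(eK\delta/m)^m\le\epsilon$. Given at most $m$ marks, the probability of any pattern of flags and labels is a linear combination of the monomials

$$
t^nv^d,\qquad 0\le d\le n\le m. \tag{14}
$$

Marks are independent of the type. So two distributions of types with the same moments (14) give audits within $\epsilon$ of each other.

**Step 2: matching the moments.** Write $[z]$ for a unit mass at $z$, and $T_m$ for the Chebyshev polynomial. Let $t_j=\sin^2(j\pi/2m)$ for $0\le j\le m$.

Lagrange interpolation gives a signed measure $\alpha_n$ on these points that extracts the coefficient of $t^n$ from any polynomial of degree at most $m$. Its weights alternate in sign, and $T_m(1-2t_j)=(-1)^j$. Its total mass in absolute value is therefore

$$
\|\alpha_n\|=\frac{2^nT_m^{(n)}(1)}{n!}=\frac{4^n}{(2n)!}\prod_{i=0}^{n-1}(m^2-i^2)\le\frac{(2m)^{2n}}{(2n)!}.
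$$

Likewise, interpolation at the points $\sin^2(j\pi/2n)$ gives a signed measure $\beta_n$ on $[0,1]$ with $\int v^d\,d\beta_n=(-1)^d$ for $0\le d\le n$. Its weights also alternate, so $\|\beta_n\|=T_n(3)\le6^n$.

Put $\tau=\epsilon/(48m^2)$ and

$$
\nu=\sum_{n=1}^m\tau^n\,\alpha_n\otimes(\beta_n-[1]).
$$

For every monomial in (14), $\int t^nv^d\,d\nu=\tau^n\big((-1)^d-1\big)$. In particular the positive and negative parts $\nu^\pm$ have a common mass $w$, and

$$
w\le\sum_{n\ge1}\frac{(24m^2\tau)^n}{(2n)!}=\cosh\sqrt{\epsilon/2}-1\le\epsilon/2 .
$$

The two distributions of types

$$
\pi^+=\frac{[(\tau,1)]+\nu^+}{1+w},\qquad \pi^-=\frac{[(\tau,-1)]+\nu^-}{1+w}
$$

thus have the same moments (14).

**Step 3: shapes and values.** Every type in $\pi^+$ has $v\ge0$, so its curve is nondecreasing. Every type in $\pi^-$ has a monotone curve, which is in particular single-peaked.

The types in $\nu^-$ have $v\ge0$, and either $t=0$ or $t\ge t_1\ge1/m^2>\tau$. Hence the average curve under $\pi^-$ is nondecreasing up to $1-\delta\tau$, jumps down there, and is then constant. It is single-peaked, and $V_1^-\ge1/2-\tau/2\ge1/2-\epsilon$.

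On a prompt of type $(\tau,\pm1)$, BoN selects a flagged response with probability at least $1-e^{-N\delta\tau}$. Therefore

$$
1-V_N^+\le w+e^{-N\delta\tau},\qquad V_N^-\le w+e^{-N\delta\tau}.
$$

Both bounds are at most $\epsilon$ once $N\ge\log(2/\epsilon)/(\delta\tau)$. This threshold is $O_\epsilon(m^2/\delta)=O_\epsilon(H)$. $\square$
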